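# Global Optimization of Rough Gaussian Fields by Simplicial Partitioning: The Sharp Order of the Log-Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—The simplicial P-algorithm of A. Žilinskas and J. Žilinskas is known to converge for every continuous function. We estimate its speed for shape-regular partitions in any dimension $n$. After $k$ evaluations, the trial points form an $O(k^{-1/n})$-net. This remains true if every second step uses an adaptively decreasing tolerance. For Gaussian fields with a Matérn-type spectrum of smoothness $0<\alpha<2$, the error of this version is almost surely at most $\exp(-ck/(\ln k)^{n/(2\alpha)})$ for large $k$, provided that the model is scaled with $\alpha$ and one parameter is large enough. No algorithm using function values can improve more than the constant $c$; for $\alpha\ge1$, this is proved when the global minimizers are interior. For Lévy's multidimensional Wiener process, the optimal error is $\exp(-\Theta(k/\ln^n k))$.

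**Keywords**—Global optimization, Statistical models, Simplices, Gaussian fields, Convergence rate, Lower bounds.

## 1. INTRODUCTION

The P-algorithm, which goes back to Kushner [1], searches where an improvement of the record is most probable under a Wiener model. A. Žilinskas and J. Žilinskas [2] carried it to several variables by defining a simple model on each simplex of a partition. Their convergence theorem [2, Theorem 2] states that, for a continuous objective function, the trial points are dense and the error $\Delta_k$ after $k$ evaluations tends to zero. A rate is obtained there only by adding local descent at a smooth minimum. That excludes functions resembling the Wiener paths which motivate the model.

For the Wiener process on an interval, much more is known; see the survey [3]. A P-algorithm with a decreasing tolerance is analyzed in [4]. The mean error can decrease faster than any power of $k$ [5], and $O(\ln^2(1/\delta))$ evaluations on average give accuracy $\delta$ with probability $1-\delta$ [6]. For a conditioned Wiener measure, Calvin [7] proved a lower bound of order $\ln(1/\delta)\ln\ln(1/\delta)$. These analyses use the Markov property.

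In several variables, the fast rates known to us require a regular minimum. Bounds of the form $\exp(-c\sqrt k)$ for smooth functions are proved in [8,9]. The bound $\exp(-ck/(\ln k)^{n/4})$ of [10] concerns smooth Gaussian fields with a quadratic optimum. The bound $\exp(-ck/\ln k)$ of [11] assumes that the number of nearly optimal cells is bounded over all scales. For rough Gaussian fields, the available general bounds are powers of $k$, e.g., [12].

In the present paper, the convergence theorem of [2] is made quantitative, for shape-regular partitions, in three ways.

- For every continuous function, density holds at the best possible rate $k^{-1/n}$ (Theorem 1). This includes the original algorithm.
- For a version with a decreasing tolerance, the cost is bounded in terms of the sublevel sets, under a growth condition at one minimizer (Theorem 2).
- For Gaussian fields with a Matérn-type spectrum of smoothness $0<\alpha<2$, the same version, given $\alpha$ and a large enough threshold parameter, almost surely satisfies
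$$
\ln\frac1{\Delta_k}\ \ge\ c\,\frac{k}{(\ln k)^{n/(2\alpha)}}\qquad\text{for all large }k
$$
(Theorem 3). Every algorithm satisfies the reverse inequality with another constant, where for $\alpha\ge1$ the minimizers are required to be interior (Theorem 4).

The last item is the main result. Its upper bound assumes nothing about the shape of the minimum. The key step is a proof that the nearly optimal set occupies boundedly many cubes on average over the scales.

Several ingredients have precedents. Decreasing tolerances are used in [4,5,8,9], and counting nearly optimal cells is standard in Lipschitz optimization [11,13]. Lemma 2 is in the spirit of the isolation lemma [14], and Cameron–Martin shifts were used to study extrema of fractional Brownian fields in [15]. The lower bound follows the idea of [7] that gaps left at many scales are likely to hide a better value.

## 2. STATISTICAL MODEL

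Let $A\subset\mathbb R^n$ be a finite union of $n$-simplices with disjoint interiors; it is the initial cover called $A_0$ in [2]. For a continuous function $f$, put
$$
f_*=\min_A f,\qquad y_{0k}=\min_{i\le k}f(x_i),\qquad \Delta_k=y_{0k}-f_*,
$$
where $x_1,x_2,\dots$ are the trial points.

Let $S$ be a simplex with average edge length $d(S)$ and values $\varphi_0,\dots,\varphi_n$ at its vertices. Note that $d(S)\le\operatorname{diam}S\le n^2d(S)$. Fix $\alpha>0$. The unknown value at the point with barycentric coordinates $\nu_i$ is modelled by a Gaussian variable with mean and variance
$$
m(x)=\sum_i\nu_i\varphi_i,\qquad s^2(x)=d(S)^{2\alpha}\Big(1-\sum_i\nu_i^2\Big). \tag{1}
$$
Up to a constant factor in the variance, $\alpha=1$ gives the model of [2], and $n=1$, $\alpha=1/2$ gives the Brownian bridge.

The model (1) serves only to define the algorithm. The random objective functions on which it will be analyzed are as follows. For $0<\alpha<2$, write
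$$
\delta_uF(x)=\begin{cases}F(x+u)-F(x),&\alpha<1,\\ F(x+u)-2F(x)+F(x-u),&\alpha\ge1.\end{cases}
$$

**ASSUMPTION G.** We have $0<\alpha<2$ and $f=g+X$. Here $X$ is a continuous centered stationary Gaussian field on $\mathbb R^n$ whose spectral density satisfies
$$
c_1(1+\|\eta\|)^{-n-2\alpha}\le v(\eta)\le c_2(1+\|\eta\|)^{-n-2\alpha},\qquad c_1,c_2>0. \tag{2}
$$
The trend $g$ is a continuous nonrandom function on $\mathbb R^n$ with
$$
G=\limsup_{u\to0}\ \max_{x\in A}\frac{|\delta_ug(x)|}{\|u\|^\alpha}<\infty .
$$

## 3. SELECTION

Let $y$ be the current record and $\varepsilon>0$ a tolerance. Under (1), the largest probability of a value below $y-\varepsilon$ at a point of $S$ is $\Pi(-\rho(S,\varepsilon))$, where $\Pi$ is the standard normal distribution function and
$$
\rho(S,\varepsilon)=\min_{x\in S}\frac{m(x)-y+\varepsilon}{s(x)} .
$$
We have $s\le d(S)^\alpha$ on $S$, and $s=d(S)^\alpha/\sqrt2$ at the midpoints of the edges. Hence, for any $i\ne i'$,
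$$
\frac{\min(\varphi_0,\dots,\varphi_n)-y+\varepsilon}{d(S)^\alpha}\le\rho(S,\varepsilon)\le\sqrt2\,\frac{\max(\varphi_i,\varphi_{i'})-y+\varepsilon}{d(S)^\alpha}. \tag{3}
$$

A *step with tolerance* $\varepsilon$ selects a simplex of the current partition with the least $\rho(S,\varepsilon)$, subdivides it, and evaluates $f$ at the new vertices. Ties are resolved by a fixed rule. In [2], all steps have the same tolerance.

Fix $\varepsilon_0>0$ and a positive nondecreasing sequence $t_j\to\infty$, and put $\varepsilon_j=2^{-\alpha j}$ for $j\ge1$. The *adaptive P-algorithm* evaluates $f$ at the initial vertices, sets the stage index to $j=1$, and alternates two kinds of steps.

- **Odd step.** Make a step with tolerance $\varepsilon_0$.
- **Even step.** While $\rho(S,\varepsilon_j)>t_j$ for all current simplices, end stage $j$ and increase $j$ by one. Then make a step with tolerance $\varepsilon_j$.

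Thus the tolerance is reduced when every probability of improvement is below $\Pi(-t_j)$. The loop in an even step terminates by (3), since $t_j\to\infty$.

## 4. SIMPLICIAL PARTITIONING

Let $\mathcal T$ consist of the initial simplices and all their possible descendants under a fixed subdivision rule. We assume throughout that the rule is *shape-regular*: for some $\theta>0$, every $S\in\mathcal T$ satisfies $\operatorname{vol}S\ge\theta(\operatorname{diam}S)^n$ and has at least two children, each of volume at least $\theta\operatorname{vol}S$.

The cloning of triangles in [2] has this property. So has Freudenthal's subdivision in every dimension, since it produces $2^n$ children of equal volume and finitely many similarity classes [16]. A step requires a bounded number of evaluations.

The letters $c,C$ denote positive nonrandom constants which may change from line to line. Unless stated otherwise, they depend only on $n,\alpha,A,\theta,c_1,c_2$.

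**LEMMA 1.** *If $0<h\le H$, a cube of side $H$ meets at most $C(H/h)^n$ simplices of $\mathcal T$ with $h/2<d(S)\le h$. For every $h>0$, at most $Ch^{-n}$ simplices of $\mathcal T$ have $d(S)\ge h$.*

**PROOF.** The simplices in the first claim have volumes between $ch^n$ and $Ch^n$, and lie in a cube of side $CH$. A child has at most $1-\theta$ times the volume of its parent, so nested chains among them have bounded length. Simplices which are not nested have disjoint interiors. Comparing volumes proves the first claim. The second follows by taking a cube containing $A$ and summing over dyadic sizes. ∎

An even step in stage $j$ selects a simplex with $d(S)^\alpha\ge\varepsilon_j/t_j$, by (3). Therefore every stage ends after finitely many steps.

## 5. CONVERGENCE

**THEOREM 1.** *Let $f$ be continuous. Suppose that the odd steps have tolerance $\varepsilon_0$, while the even steps select arbitrary simplices. Then every point of $A$ is within the distance*
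$$
r_k=C\Big(1+\frac{\max_Af-f_*}{\varepsilon_0}\Big)^{1/\alpha}k^{-1/n}
$$
*of one of the first $k$ trial points. In particular, $\Delta_k$ is at most the modulus of continuity of $f$ at $r_k$.*

**PROOF.** Put $B=1+(\max_Af-f_*)/\varepsilon_0$, and let $h$ be the largest diameter after $T$ steps. At each of these steps, the partition contained a simplex $S'$ of diameter at least $h$. By (3), the simplex $S$ selected at an odd step satisfies
$$
\frac{\varepsilon_0}{d(S)^\alpha}\le\rho(S,\varepsilon_0)\le\rho(S',\varepsilon_0)\le\frac{\sqrt2\,B\varepsilon_0}{d(S')^\alpha}.
$$
So at least $T/2$ distinct simplices have $d(S)\ge cB^{-1/\alpha}h$. Lemma 1 gives $h\le CB^{1/\alpha}T^{-1/n}$. Finally, at least $ck-C$ steps are completed within $k$ evaluations. ∎

**REMARK 1.** The order $k^{-1/n}$ cannot be improved, since $k$ balls of radius $r_k$ must cover $A$. Without shape regularity, the same proof gives density whenever only finitely many simplices of $\mathcal T$ exceed any given diameter.

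Let $\mathcal D_l$ be the family of closed dyadic cubes of side $2^{-l}$ which meet $A$. Put
$$
A_l=\{x\in A: f(x)\le f_*+2^{-\alpha l}\},\qquad N_l=\#\{Q\in\mathcal D_l: Q\cap A_l\ne\emptyset\}.
$$

**THEOREM 2.** *Let $f$ be continuous, and put $\kappa=n^{-2\alpha}/2$. Suppose that some global minimizer $x_*$ satisfies, for all large $j$,*
$$
f(x_*+u)-f_*\le\kappa t_j\|u\|^\alpha+\varepsilon_j\qquad\text{whenever }x_*+u,\ x_*-u\in A. \tag{4}
$$
*Then, for all large $J$, the adaptive P-algorithm reaches an error of at most $2\varepsilon_J$ within*
$$
C\,t_J^{n/\alpha}\sum_{l=0}^JN_l \tag{5}
$$
*evaluations. The constant $C$ does not depend on $f$.*

**PROOF.** We first show that the error $e=y-f_*$ is at most $2\varepsilon_j$ at the end of every late stage $j$. Take an initial simplex containing $x_*$, and let $F$ be its face which has $x_*$ in its relative interior. Let $S$ be a current descendant of that simplex containing $x_*$.

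If $x_*$ is a vertex of $S$, then $e=0$. Otherwise, $x_*$ is a combination with positive weights of at least two vertices of $S$. These vertices lie in $F$, because $F$ is a face. For large $j$, the simplex $S$ is small by Theorem 1, so their reflections in $x_*$ also lie in $F$. Hence (4) applies to them, and (3) gives
$$
t_j<\rho(S,\varepsilon_j)\le\frac{t_j}{\sqrt2}+\sqrt2\,\frac{2\varepsilon_j-e}{d(S)^\alpha}.
$$
Thus $e\le2\varepsilon_j$ at the end of every stage $j\ge j_0$, for some $j_0$.

Now let $S$ be selected at an even step of stage $j$, where $j_0<j\le J$. Let $f_*+\gamma$ be the least value at its vertices. Then $e\le\gamma$ and $e\le2^{1+\alpha}\varepsilon_j$, while (3) gives $\gamma-e+\varepsilon_j\le t_jd(S)^\alpha$. Consequently,
$$
\varepsilon_J\le t_Jd(S)^\alpha,\qquad \gamma\le2^{1+\alpha}t_Jd(S)^\alpha .
$$
Put $a=(2^{1+\alpha}t_J)^{1/\alpha}$, which exceeds one for large $J$. We obtain $a\,d(S)\ge2^{-J}$ and $\gamma\le(a\,d(S))^\alpha$.

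By Lemma 1, at most $Ca^n$ simplices have $a\,d(S)>1$. Each remaining selected simplex satisfies $2^{-l-1}<a\,d(S)\le2^{-l}$ for some $0\le l\le J$, and therefore meets $A_l$. For a given $l$, there are at most $Ca^nN_l$ such simplices, again by Lemma 1.

The odd steps are at most one more in number than the even steps. The stages up to $j_0$ have a finite cost, which is absorbed in (5) for large $J$. ∎

## 6. CONVERGENCE RATE FOR GAUSSIAN FIELDS

In this section, Assumption G holds. We use Dudley's entropy bound, Gaussian concentration, and the Cameron–Martin theorem; see [17].

The field is first split into independent layers. Put
$$
w_l(\eta)=2^{-(n+2\alpha)l}(1+2^{-l}\|\eta\|)^{-n-7},\qquad l\ge0.
$$
Summing separately over $2^l<1+\|\eta\|$ and $2^l\ge1+\|\eta\|$ shows that $\sum_lw_l$ is comparable to $(1+\|\eta\|)^{-n-2\alpha}$, and hence to $v$. Let $X_l$ be independent centered stationary Gaussian fields with spectral densities $vw_l/\sum_iw_i$. The rescaled fields
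$$
Y_l(x)=2^{\alpha l}X_l(2^{-l}x)
$$
have spectral densities comparable to $(1+\|\eta\|)^{-n-7}$, uniformly in $l$. This has two consequences.

**(a)** The derivatives of $Y_l$ up to order two are uniformly bounded and Lipschitz in mean square. Therefore the $C^2$ norm of $Y_l$ on any cube of side 3 has sub-Gaussian norm at most $C$. Here the sub-Gaussian norm of $M$ is $\inf\{a>0:\mathbf E e^{M^2/a^2}\le2\}$.

**(b)** For a fixed $\psi\in C_c^\infty(\mathbb R^n)$, the translates of $\psi$ have uniformly bounded norms in the Cameron–Martin spaces of all $Y_l$. Indeed, the squared norms are at most $C\int|\hat\psi(\eta)|^2(1+\|\eta\|)^{n+7}d\eta$.

For $Q\in\mathcal D_l$, let $Q^+$ be the concentric closed cube with three times the side, and put
$$
M_Q=\|Y_l\|_{C^2(2^lQ^+)}+2^{\alpha l}\sum_{i\ge1}\max_{Q^+}|X_{l+i}| . \tag{6}
$$
The term with index $i$ is at most $2^{-\alpha i}$ times a maximum of $2^{ni}$ variables from (a). Its sub-Gaussian norm is thus at most $C2^{-\alpha i}\sqrt{i+1}$. So $M_Q$ has sub-Gaussian norm at most $C$.

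In particular, $\sum_lX_l$ converges locally uniformly almost surely. Its spectral density is $v$, so we may take $X=\sum_lX_l$.

Let $f_l=g+\sum_{i<l}X_i$, and let $\mathcal F_l$ be generated by $X_0,\dots,X_{l-1}$. The variables $M_Q$, $Q\in\mathcal D_l$, are independent of $\mathcal F_l$. For a continuous function $F$ and $Q\in\mathcal D_l$, define
$$
\gamma_Q(F)=2^{\alpha l}\Big(\min_{Q\cap A}F-\min_AF\Big),\qquad \gamma_Q=\gamma_Q(f_l),\qquad Z_l=\sum_{Q\in\mathcal D_l}e^{-\gamma_Q}.
$$
Thus $Z_l\ge1$ is a weighted count of the cubes which still compete for the minimum after $l$ layers.

Let $Q_0$ be the first cube of $\mathcal D_l$, in a fixed order, with $\gamma_{Q_0}=0$. Both $f_{l+1}$ and $f$ differ from $f_l$ by at most $2^{-\alpha l}M_Q$ on $Q$. Hence
$$
\gamma_Q(F)\ge\gamma_Q-M_Q-M_{Q_0}\qquad\text{for }F=f_{l+1}\text{ and }F=f. \tag{7}
$$

**LEMMA 2.** *For every $l$,*
$$
\mathbf E(Z_{l+1}^2\mid\mathcal F_l)^{1/2}\le\tfrac12Z_l+C.
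$$

**PROOF.** All probabilities and $L^p$ norms in this proof are conditional on $\mathcal F_l$. For $Q\in\mathcal D_l$, put $\gamma'_Q=\gamma_Q(f_{l+1})$. For $R>0$, put
$$
Z'=\sum_Qe^{-\gamma'_Q},\qquad W=\#\{Q:\gamma'_Q<R\}\le e^RZ'.
$$
By (7) and Minkowski's inequality, $\|Z'\|_3\le CZ_l$. A cube $Q$ has at most $2^n$ children in $\mathcal D_{l+1}$, and the gap of each child, in the normalization of level $l+1$, is at least $2^\alpha\gamma'_Q$. Therefore
$$
Z_{l+1}\le2^nW+2^ne^{-(2^\alpha-1)R}Z'. \tag{8}
$$
Fix the constant $R$ so that the last term has $L^2$ norm at most $Z_l/4$. It remains to show that $\|W\|_2$ is sublinear in $Z_l$.

Say that $F$ is *localized at* $Q$ if $\min_{Q^+\cap A}F<\inf_{A\setminus Q^+}F$, with $\inf\emptyset=\infty$. Let $\pi_Q$ be the probability that $f_{l+1}$ is localized at $Q$. A minimizer belongs to at most $4^n$ cubes $Q^+$, so $\sum_Q\pi_Q\le4^n$.

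Let $\psi_Q$ be a rescaled translate of a fixed smooth function, equal to one on $Q$ and zero outside $Q^+$. If $\gamma'_Q<R$, then $f_{l+1}-R2^{-\alpha l}\psi_Q$ is localized at $Q$. By (b), this modification shifts $Y_l$ by an element $h$ of bounded Cameron–Martin norm $\|h\|$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$
\mathbf P(Y_l+h\in E)\le e^{\|h\|^2/2}\,\mathbf P(Y_l\in E)^{1/2}
$$
for every measurable set $E$. Thus $\mathbf P(\gamma'_Q<R)\le C\pi_Q^{1/2}$.

On the other hand, (7) and Markov's inequality give $\mathbf P(\gamma'_Q<R)\le Ce^{-3\gamma_Q/2}$. Taking the geometric mean of the two bounds and applying Hölder's inequality, we get
$$
\mathbf EW\le C\sum_Q\pi_Q^{1/4}e^{-3\gamma_Q/4}\le CZ_l^{3/4}.
$$
Since $\mathbf EW^3\le CZ_l^3$, it follows that
$$
\mathbf EW^2\le(\mathbf EW\cdot\mathbf EW^3)^{1/2}\le CZ_l^{15/8}.
$$
Hence $2^n\|W\|_2\le CZ_l^{15/16}\le Z_l/4+C$, and (8) proves the lemma. ∎

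The roughness of the field near its almost minimal points is measured by
$$
\Omega_l=2^{\alpha l}\max\{|\delta_uX(x)|:\ x\in A_l,\ \|u\|\le2^{-l}\}.
$$

**LEMMA 3.** *There is a constant $C_1$, independent of $g$, such that almost surely, for all large $J$,*
$$
\sum_{l=0}^JN_l\le C_1J,\qquad\sum_{l=0}^J\Omega_l\le C_1J,\qquad\Omega_J\le C_1\sqrt{\ln J}.
$$

**PROOF.** Since $Z_0\le\#\mathcal D_0$, Lemma 2 gives $\sup_l\|Z_l\|_2\le C$. It also gives
$$
Z_{l+1}\le\tfrac12Z_l+C+\xi_{l+1},\qquad \xi_{l+1}=Z_{l+1}-\mathbf E(Z_{l+1}\mid\mathcal F_l).
$$
The martingale differences $\xi_l$ are bounded in $L^2$, so $\sum_{l\le J}\xi_l=o(J)$ almost surely. Summing, we obtain almost surely
$$
\sum_{l\le J}Z_l\le CJ\qquad\text{for large }J. \tag{9}
$$

Next, put
$$
V_Q=\exp(1-\gamma_Q+2M_Q+M_{Q_0}),\qquad V_l=\sum_{Q\in\mathcal D_l}V_Q .
$$
Let $M_l^*$ be the largest $M_Q$ among the cubes of $\mathcal D_l$ which meet $A_l$. For such a cube $\gamma_Q(f)\le1$, so $V_Q\ge e^{M_Q}$ by (7). Hence $N_l\le V_l$ and $M_l^*\le V_l$. The conditional Cauchy–Schwarz inequality also gives
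$$
\mathbf P(M_l^*>b)\le\mathbf E\sum_QV_Q\mathbf 1_{\{M_Q>b\}}\le Ce^{-cb^2}\,\mathbf EZ_l\le Ce^{-cb^2}.
$$
By the Borel–Cantelli lemma, almost surely
$$
M_l^*\le C\sqrt{\ln l}\qquad\text{for large }l. \tag{10}
$$

To estimate the sum of the $V_l$, write $D_l=V_l-\mathbf E(V_l\mid\mathcal F_l)$. Then $\mathbf E(V_l\mid\mathcal F_l)\le CZ_l$ and $\|D_l\|_2\le C$.

For $r\ge1$, define $V_l^{(r)}$ in the same way as $V_l$, but omit the terms with $i\ge r$ in (6). This variable is $\mathcal F_{l+r}$-measurable. The omitted part of $M_Q$ has sub-Gaussian norm at most $C2^{-\alpha r/2}$. Using $e^a-e^b\le(a-b)e^a$ for $a\ge b$, and the conditional Minkowski and Hölder inequalities, we find
$$
\|V_l-V_l^{(r)}\|_2\le C2^{-\alpha r/2}\|Z_l\|_2 .
$$
Since $\mathbf E(D_{l+r}\mid\mathcal F_{l+r})=0$, this yields
$$
|\mathbf ED_lD_{l+r}|=|\mathbf E(V_l-V_l^{(r)})D_{l+r}|\le C2^{-\alpha r/2}.
$$
Thus $\mathbf E(\sum_{l\le J}D_l)^2\le CJ$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\sum_{l\le J}D_l\le J$ whenever $J$ is a large power of two. Together with (9) and $V_l\ge0$, this proves
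$$
\sum_{l\le J}V_l\le CJ\qquad\text{for all large }J. \tag{11}
$$
The first claim follows.

Finally, let $q\in\{1,2\}$ be the order of the difference $\delta_u$, so that $q>\alpha$. Take $x\in A_l$ and $\|u\|\le2^{-l}$. For $i\le l$, a cube $Q\in\mathcal D_i$ containing $x$ meets $A_i$, and $x\pm u\in Q^+$. Therefore
$$
|\delta_uX_i(x)|\le C2^{-\alpha i}2^{q(i-l)}M_i^*\quad(i<l),\qquad \Big|\delta_u\sum_{i\ge l}X_i(x)\Big|\le4\cdot2^{-\alpha l}M_l^* .
$$
It follows that $\Omega_l\le C\sum_{i\le l}2^{-(q-\alpha)(l-i)}M_i^*$. Now (11) gives the second claim and (10) gives the third. ∎

**THEOREM 3.** *Let Assumption G hold. There is a constant $\lambda_0$, independent of $g$, with the following property. If the adaptive P-algorithm uses the same $\alpha$ in (1), and $t_j=\lambda\sqrt{\ln(j+1)}$ with $\lambda\ge\lambda_0$, then almost surely*
$$
\Delta_k\le\exp\Big(-c\,\lambda^{-n/\alpha}\frac{k}{(\ln k)^{n/(2\alpha)}}\Big)\qquad\text{for all large }k.
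$$

**PROOF.** We verify (4) at any global minimizer $x_*$. If $x_*\pm u\in A$, then $f(x_*+u)-f_*\le|\delta_uf(x_*)|$ for either order of the difference. By Lemma 3, there is a random $l_0$ such that, for $l\ge l_0$ and $2^{-l-1}<\|u\|\le2^{-l}$,
$$
|\delta_uf(x_*)|\le(\Omega_l+G+1)2^{-\alpha l}\le C_2\sqrt{\ln l}\,\|u\|^\alpha,\qquad C_2=2^{1+\alpha}C_1 .
$$
Put $\lambda_0=\sqrt2\,C_2/\kappa$, and let $j$ be large. If $l\le2j$, the right-hand side is at most $\kappa t_j\|u\|^\alpha$. If $l>2j$, it is at most $\varepsilon_j$. For $\|u\|>2^{-l_0}$, condition (4) holds because $f$ is bounded on $A$ and $t_j\to\infty$.

By Theorem 2 and Lemma 3, for large $J$ the error is at most $2^{1-\alpha J}$ after $C_3Jt_J^{n/\alpha}$ evaluations, with a constant $C_3$. Take $J=\lfloor k/(C_3t_k^{n/\alpha})\rfloor$. Then $J\to\infty$ and $t_J\le t_k$ for large $k$, which proves the theorem. ∎

**REMARK 2.** If $\lambda_0$ is unknown, one may let $t_j/\sqrt{\ln j}$ tend to infinity arbitrarily slowly. The same proof gives $\Delta_k\le\exp(-ck/t_k^{n/\alpha})$ for large $k$.

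## 7. LOWER BOUND

An *algorithm* now means any measurable rule which chooses each trial point from the previous values, possibly using a random seed independent of $X$. It may know $g$ and the law of $X$. The first trial point lies in $A$. Later points may lie anywhere, but only points of $A$ count towards $y_{0k}$.

**THEOREM 4.** *Let Assumption G hold. There is a constant $C$, depending also on $G$, such that every algorithm satisfies*
$$
\Delta_k\ge\exp\Big(-C\frac{k}{(\ln k)^{n/(2\alpha)}}\Big)\qquad\text{for all large }k.
$$
*For $\alpha<1$, this holds almost surely. For $1\le\alpha<2$, it holds almost surely on the event that all global minimizers are interior points of $A$.*

**PROOF.** By conditioning on the seed, we may assume that the algorithm is deterministic. Let $k$ be large and put
$$
L=\big\lceil\Lambda k/(\ln k)^{n/(2\alpha)}\big\rceil,
$$
where the constant $\Lambda$ is chosen below.

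*Unexplored cubes.* Let $\hat x\in A$ be the first trial point with value $y_{0k}$. Consider the $2L$ disjoint shells
$$
\{x:2^{-l-1}<\|x-\hat x\|<2^{-l}\},\qquad L<l\le3L .
$$
Choose a set $I$ of $L$ indices whose shells each contain at most $k/L$ of the first $k$ trial points.

Each shell contains a ball of radius $c2^{-l}$ lying in $A$. To see this, take an initial simplex containing $\hat x$. It contains a ball of a fixed radius whose center is at least four radii away from $\hat x$. Contract this ball towards $\hat x$ until its center is at distance $\frac34 2^{-l}$.

Since $k/L\to\infty$, there is a nonrandom integer $p\ge0$ with $2^{np}\le Ck/L$ such that each of these balls contains more than $k/L$ cubes of $\mathcal D_{l+p}$. For every $l\in I$, choose one of these cubes, $Q_l$, with none of the first $k$ trial points in its interior. Let $z_l$ be its center. All choices are made by a fixed rule, so the configuration $\mathcal C(f)=(I,(Q_l)_{l\in I})$ is a function of the observations with finitely many possible values.

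Put $K=6C_1+G+2$, and let $E_k$ be the event that
$$
\Delta_k\le2^{-4\alpha L},\qquad\text{and}\qquad f(z_l)-y_{0k}\le K2^{-\alpha l}\ \text{ for at least }L/2\text{ indices }l\in I. \tag{12}
$$

*The probabilities of $E_k$ are summable.* Fix a possible configuration $\mathcal C$. For $l\in I$, let $\psi_l$ be a rescaled translate of a fixed smooth function, supported in the interior of $Q_l$, with $\psi_l(z_l)=1$. By (b), we can split off from the layer $X_{l+p}$ its Gaussian component along $\psi_l$. Different indices use independent layers. Hence
$$
f=\tilde f+\sum_{l\in I}\sigma_l\zeta_l\psi_l,\qquad\sigma_l\ge c_32^{-\alpha(l+p)},
$$
where $c_3>0$ is a constant, the $\sigma_l$ are nonrandom, and the $\zeta_l$ are independent standard normal variables, independent of $\tilde f$.

If the first $k$ trials on either $f$ or $\tilde f$ avoid the interiors of the $Q_l$, then the two runs coincide, by induction. So the events $\{\mathcal C(f)=\mathcal C\}$ and $\{\mathcal C(\tilde f)=\mathcal C\}$ are equal, and on this event $y_{0k}$ is determined by $\tilde f$. Condition on such an $\tilde f$. Then
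$$
U_l=\frac{f(z_l)-y_{0k}}{\sigma_l}=\mu_l+\zeta_l
$$
with fixed numbers $\mu_l$.

On $E_k$, we have $U_l\ge-\Delta_k/\sigma_l\ge-1$ for all $l\in I$ when $k$ is large, because $l\le3L$ and $p=o(L)$. Also, at least $L/2$ of the $U_l$ are at most
$$
b=K2^{\alpha p}/c_3\le CK\Lambda^{-\alpha/n}\sqrt{\ln k}.
$$
Fix $\Lambda$ so large that $b+2\le\sqrt{\ln k}$ for large $k$. Then $\Pi(-b-2)\ge k^{-2/3}$ for large $k$. There are two cases.

- At least $L/4$ of the $\mu_l$ are at most $b+1$. For each of them, independently, $U_l<-1$ with probability at least $k^{-2/3}$. The conditional probability of $E_k$ is thus at most $\exp(-Lk^{-2/3}/4)$.
- Fewer than $L/4$ of the $\mu_l$ are at most $b+1$. Then $E_k$ requires $\zeta_l<-1$ for at least $L/4$ indices. Since $\Pi(-1)<1/5$, Hoeffding's inequality bounds the conditional probability by $e^{-cL}$.

Integrating over $\tilde f$ and summing over the disjoint events $\{\mathcal C(f)=\mathcal C\}$ gives
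$$
\mathbf P(E_k)\le\exp(-Lk^{-2/3}/4)+e^{-cL}.
$$
This is summable in $k$. Almost surely, only finitely many $E_k$ occur.

*A small error implies $E_k$.* Consider a sample function satisfying Lemma 3, with only interior minimizers if $\alpha\ge1$. Suppose that $k$ is large and $\Delta_k\le2^{-4\alpha L}$. Then $\hat x\in A_l$ for all $l\le3L$. For $l\in I$ and $u=z_l-\hat x$,
$$
f(z_l)-y_{0k}\le|\delta_uf(\hat x)|+\Delta_k\le(\Omega_l+G+2)2^{-\alpha l}.
$$
For $\alpha\ge1$, the first inequality uses $\hat x-u\in A$. This holds for large $k$ because the compact sets $A_l$ decrease to the set of minimizers.

By Lemma 3, at most $L/2$ indices $l\le3L$ have $\Omega_l>6C_1$. So (12) holds, that is, $E_k$ occurs. We conclude that $\Delta_k>2^{-4\alpha L}$ for all large $k$. ∎

**REMARK 3.** The event that all minimizers are interior has positive probability. Indeed, subtracting a large smooth bump supported inside $A$ gives this event positive probability, and replaces the law of $f$ by an equivalent one.

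## 8. EXAMPLES

**Matérn fields.** The Matérn field of smoothness $\alpha$ has a spectral density proportional to $(a^2+\|\eta\|^2)^{-\alpha-n/2}$ with $a>0$, which satisfies (2). Theorems 3 and 4 apply for $0<\alpha<2$. This includes the exponential covariance ($\alpha=1/2$) and the Matérn $3/2$ covariance. For $\alpha=1$, the model (1) is that of [2], and only the choice of the tolerance has changed.

**The multidimensional Wiener process.** Let $B$ be the centered Gaussian field with $B(0)=0$ and $\mathbf E(B(x)-B(x'))^2=\|x-x'\|^{2\alpha}$, where $0<\alpha<1$. The spectral density of its increments is proportional to
$$
\|\eta\|^{-n-2\alpha}=\min(1,\|\eta\|^{-n-2\alpha})+(\|\eta\|^{-n-2\alpha}-1)_+ .
$$
Hence $B$ has the law of $f-f(0)$, where $f=g+X$, the field $X$ satisfies (2), and $g$ is an independent smooth field. Conditionally on $g$, Assumption G holds with $G=0$.

The P-algorithm is unaffected by an additive constant. Any algorithm for $B$ can be simulated on $f$ with one extra evaluation at the origin. So both theorems apply to $B$. For Lévy's field, $\alpha=1/2$, the algorithm of Theorem 3 almost surely satisfies
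$$
\exp(-Ck/\ln^nk)\le\Delta_k\le\exp(-ck/\ln^nk)\qquad\text{for all large }k,
$$
with $c$ depending on $\lambda$. The left inequality holds for every algorithm. For $n=1$, its order agrees with the lower bound of [7].

**Regular minima.** Suppose that $f$ has finitely many global minimizers, and that $f-f_*$ is comparable to the $\alpha$th power of the distance from them. Then the $N_l$ are bounded and (4) holds for any sequence $t_j\to\infty$. If $t_k^{n/\alpha}=o(k)$, Theorem 2 gives $\Delta_k\le\exp(-c_fk/t_k^{n/\alpha})$ for large $k$, with $c_f>0$ depending on $f$. Here $t_k$ may grow arbitrarily slowly. With $\alpha=2$, this covers smooth nondegenerate interior minima and improves on the order $\exp(-c\sqrt k)$ of [8,9] without local descent.

## 9. CONCLUSIONS

With shape-regular subdivision, the simplicial P-algorithm fills the feasible region at the optimal rate for every continuous function. With a decreasing tolerance at alternate steps, a matching model exponent and a large enough threshold parameter, it also gains on the order of $k/(\ln k)^{n/(2\alpha)}$ correct digits on the Gaussian fields considered here. No method based on function values has a better order, subject to the interior condition for $\alpha\ge1$.

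The Gaussian results are asymptotic and almost sure, and their constants depend on the dimension. The best constant in the exponent, and adaptation to an unknown $\alpha$, are not determined here.
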